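\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PA}{\mathrm{PAoI}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Fixed OFF Time and Deadline Are Within 4/3 of the Best Non-Preemptive Average Age in Power-Efficient Status Update Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tandem computation-transmission queue of Rafiee, Zou, Ozel and Subramaniam. Their scheme uses two fixed timers: an OFF time that saves power at the computation server and a deadline for packets in the transmission buffer. We bound what any other control can gain over it. Jobs arrive as a Poisson process, computation times are i.i.d.\ with finite second moment, transmission times are exponential, and both servers are non-preemptive. A competing causal policy may observe the whole system, adapt its sleep, and hold, reorder or discard packets, but it may not change the service distributions over time. For every such policy with finite average Age of Information (AoI), one fixed OFF time with a deadline of $0.7$ mean transmission times uses no more power, has at most $4/3$ times the average AoI, and has at most $2.6$ times the average peak AoI. Examples show that these factors cannot be lowered below $1.18$ and $2$. The best constants remain open. The main tool is a lower bound that accounts for both servers together. We also correct a term in the published AoI expressions for the scheme.
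\end{abstract}

\section{Introduction}

A battery-powered sensor that processes its data before sending it has to decide when to wake its processor and which results to transmit. Reference \cite{rafiee} proposes a simple rule for each decision. The processor sleeps for a fixed time $T_o$ after every job, and a packet is dropped once it has waited $\tau\le T_o$ for the transmitter. The Age of Information (AoI) \cite{kaul} is then minimized numerically over these parameters. The timers ignore the length of the last computation, and the processor never looks at the transmitter. This paper bounds the freshness lost by ignoring this information.

Most work on related systems evaluates or tunes particular policies. This includes \cite{kam} on packet deadlines, \cite{zou1,zou2,ramani} on tandem processing and \cite{xu} on sleeping servers. For one non-preemptive server, \cite{yates,sun} show that a threshold wait is optimal. References \cite{bedewy,multiflow} prove near-optimality of queueing disciplines, but they take the packet generation times as given. Reference \cite{zhu} designs feedback policies for a transmission stage followed by a processing stage. More recently, \cite{banerjee} gives bounds for a slotted sampler and transmitter under rate constraints, and \cite{li} finds optimal policies for a single server with preemption. We know of no earlier comparison of the scheme in \cite{rafiee} with all causal policies.

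We prove that, in the model of \cite{rafiee}, no causal non-preemptive policy improves on the best fixed-timer average AoI by more than $25\%$. This holds for all arrival rates, transmission rates, power budgets and computation time distributions with finite second moment. In some instances an improvement of $15\%$ is possible.

The main step is a lower bound. Single-server results give one bound for each stage, but the two cannot be added. A policy can compute while it transmits, and it can discard slowly computed packets so that the delivered ones are unusually young. We control the overlap by measuring age forward in time, and we control the selection by a short prophet-type inequality.

\section{System Model}

\subsection{Computation, Transmission and Power}

Jobs arrive as a Poisson process of rate $\lambda$. The computation server is OFF, ON-Idle or ON-Busy, with power costs $0$, $1$ and $p_c$. A job is admitted if it finds the server ON-Idle and is lost otherwise. The $i$th admitted job has time stamp $t_i$, its admission time, and needs computation time $P_i$. The $P_i$ are i.i.d.\ with $\E[P^2]<\infty$. The resulting packets pass to a single transmitter with i.i.d.\ exponential service times of rate $\mu$. Arrivals, computation times and transmission times are independent. Neither service can be interrupted.

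The AoI is $\Delta(t)=t-u(t)$, where $u(t)$ is the largest time stamp delivered by time $t$. The system starts empty with $u(0)=0$.

In \cite{rafiee} the designer also chooses an operating point on a curve $1/\mu=g(\E[P])$ and keeps it fixed. Our comparison holds at every operating point, so it also holds after both sides optimize this choice.

\subsection{Fixed-Timer and Causal Policies}

A \emph{fixed-timer policy} \cite{rafiee} has parameters $0\le\tau\le T_o$. After each computation the server is OFF for time $T_o$ and then ON-Idle until a job arrives. A packet is sent as soon as the transmitter is free, unless it has to wait longer than $\tau$, in which case it is dropped.

A \emph{causal policy} $\pi$ uses the entire past, and possibly randomization, to decide when to be ON-Idle and when to transmit which computed packet. Its buffer is unlimited. We even let it see lost arrivals and learn $P_i$ at time $t_i$. We write $\mathcal F_s$ for this information at time $s$.

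The average AoI is
\[
\Delta_\pi=\limsup_{h\to\infty}\frac1h\,\E\int_0^h\Delta(t)\,dt ,
\]
and average power is defined in the same way. A peak is the AoI just before a delivery that lowers it. The average peak AoI $\PA_\pi$ is the upper limit of the expected sum of the peaks in $[0,h]$ divided by their expected number. With $N(h)$ the number of admissions in $[0,h]$, we define the mean admission spacing $m_\pi$ by $1/m_\pi=\limsup_h\E[N(h)]/h$.

\subsection{Main Result and Notation}

\begin{theorem}\label{main}
In the model above, let $\pi$ be any causal policy with $\Delta_\pi<\infty$. There is a $T_o\ge0.7/\mu$ such that the fixed-timer policy with $\tau=0.7/\mu$ uses no more average power than $\pi$ and satisfies
\[
\E[\Delta]\le\tfrac43\,\Delta_\pi,\qquad \E[\PA]\le2.6\,\PA_\pi .
\]
\end{theorem}

In particular, this fixed-timer policy meets every power budget $C_{avg}$ that $\pi$ meets. Since one policy satisfies both inequalities, the theorem also limits how far the tradeoff curve between the two metrics can be moved.

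Until Section~\ref{sec:ex} we choose the time unit so that $\mu=1$. Let $I$ and $S$ denote independent exponential variables of rates $\lambda$ and $\mu$, and put
\begin{gather*}
x=\E[P],\quad \ell=1/\lambda,\quad y=x+\ell,\\
v=\mathrm{Var}(P)+\ell^2,\qquad
e^{-\eta}=\E[e^{-(P+I)}]=\frac{\E[e^{-P}]}{1+\ell}.
\end{gather*}
Then $\ln(1+\ell)\le\eta\le y$, the upper bound by Jensen's inequality. We also define
\[
\Psi(z)=\ell^2+\E[(P+\ell-z)_+^2].
\]
This function is continuous and non-increasing, so $\Psi(\rho)=\rho^2$ has a unique positive root $\rho$, and $\rho\ge\ell$.

\section{Average AoI and Average Peak AoI\\ Under Fixed Timers}

We follow the Markov chain analysis of \cite{rafiee}, with one correction. The spacing $X_i=P_{i-1}+T_o+I_i$ between admissions has mean $m=y+T_o$ and variance $v$. The average power is $(\ell+p_cx)/m$.

Let $B_i$ be the event that packet $i$ finds the transmitter busy. Since $\tau\le T_o$, it always finds the buffer empty. Given $I_i$, $P_i$ and the history up to the end of computation $i-1$, the probability of $B_i$ is
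\begin{equation}\label{trans}
(1+\tau\one_{B_{i-1}})\,e^{-(T_o+I_i+P_i)} .
\end{equation}
The term with $\tau$ covers the case where packet $i-1$ waits at most $\tau$ and is then still in service. Put $\phi=e^{-T_o-\eta}$. In steady state, (\ref{trans}) gives
\begin{gather*}
p_B=\Pr[B_i]=\frac{\phi}{1-\tau\phi},\\
\tilde x=\E[P_i\mid B_i]=\frac{\E[Pe^{-P}]}{\E[e^{-P}]}\le x,\\
\E[X_i\one_{B_i}]=p_B\Big(x+T_o+\frac{\ell}{1+\ell}-\tau\phi\,(x-\tilde x)\Big)\le p_Bm .
\end{gather*}

\subsection{Average AoI}

Let $W_i$ be the time from the end of computation $i$ until a packet of index at least $i$ enters transmission. It is zero outside $B_i$. On $B_i$ it is independent of the past, and its mean $\overline W$ satisfies
\[
\overline W=\E[S\one_{S\le\tau}]+me^{-\tau}+\phi\overline W .
\]
Indeed, if the residual transmission exceeds $\tau$, we wait for the next packet, and the situation repeats if the same transmission is still running. The usual area decomposition \cite{kaul,rafiee} gives $m\E[\Delta]=\E[X_i^2]/2+\E[X_i(P_i+W_i+S)]$. Hence
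\begin{equation}\label{avg}
\E[\Delta]=1+x+\frac m2+\frac v{2m}+e_B,
\end{equation}
where $e_B=\overline W\,\E[X_i\one_{B_i}]/m$ satisfies
\begin{equation}\label{exc}
0\le e_B\le\frac{\phi\,\big(1+(m-1-\tau)e^{-\tau}\big)}{(1-\phi)(1-\tau\phi)} .
\end{equation}

\subsection{Average Peak AoI}

A fraction $\epsilon=p_Be^{-\tau}$ of the packets is dropped, and their mean computation time is $\tilde x$. A peak is the gap between two successive delivered time stamps plus the system time of the later packet. Therefore
\begin{equation}\label{peak}
\E[\PA]=1+\frac{m+x-\epsilon\tilde x+p_B\big(1-(1+\tau)e^{-\tau}\big)}{1-\epsilon}.
\end{equation}

The expressions in \cite{rafiee} are (\ref{avg}) and (\ref{peak}) with $\tilde x$ replaced by $x$. That derivation treats $P_{i-1}$ as independent of the state found by packet $i-1$, whereas a quickly computed packet is more likely to find the transmitter busy. The estimates below use only $0\le\tilde x\le x$, so they hold for both versions.

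\section{Lower Bounds for Causal Policies}

\begin{theorem}\label{lower}
Let $\pi$ be a causal policy with $\Delta_\pi<\infty$, and put $\beta=\Delta_\pi-1-x$. Then $y\le m_\pi<\infty$, the average power of $\pi$ is at least $(\ell+p_cx)/m_\pi$, and the following hold.

(i) For every $z\ge0$,
\begin{equation}\label{one}
\beta\ge z+\frac{\Psi(z)-z^2}{2m_\pi}.
\end{equation}

(ii) If $0\le c\le1$, $0\le\theta\le2/\sqrt3$ and $c\theta^2\le2e^{-\eta-\theta}$, then
\begin{equation}\label{two}
\beta\ge\rho+\frac{2c}3(\theta-\rho).
\end{equation}

(iii) $\PA_\pi\ge1+\max\{1,m_\pi\}$.
\end{theorem}

Part (i) adapts the single-server threshold bound of \cite{yates,sun} to Poisson arrivals. At $z=\rho$ it gives $\beta\ge\rho$. Part (ii) is the joint bound for the two servers. The rest of this section proves the theorem.

\subsection{Equivalent Forward Delay}

Fix a horizon $h$. We follow $\pi$ up to time $h$ and then close the sample path as follows. We admit the first possible job, at a time $H>h$, send its packet as early as possible, and start no other service. For $0\le s<H$, let
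\begin{itemize}
\item $r(s)$ be the residual computation time, or zero if no job is being computed;
\item $F(s)$ be the time until the next admission;
\item $d(s)$ be the time until a packet stamped after $s$ first enters transmission;
\item $s+G(s)$ be the time stamp of that packet, and $s+D(s)$ its delivery time.
\end{itemize}
Working with $d$ is the forward analogue of the age of served information in \cite{multiflow}. For a process $Z$ we write $\av Z=h^{-1}\E\int_0^HZ(s)\,ds$. All error terms refer to $h\to\infty$.

Admissions have intensity at most $\lambda$, so
\[
\E[r(h)^2]\le\lambda\int_0^h\E[(P-a)_+^2]\,da=o(h).
\]
It follows that $\E[D(h)^2]=o(h)$ and $\av1\to1$. Also $\Delta(h)^2\le2\int_0^h\Delta(t)\,dt$, so $\E[\Delta(h)^2]=O(h)$.

The age $\Delta(t)$ is the measure of $\{s\in[0,t]:s+D(s)>t\}$. Integrating over $t$ gives
\[
\int_0^HD(s)\,ds\le\int_0^h\Delta(t)\,dt+\Delta(h)D(h)+D(h)^2 .
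\]
The last two terms have mean $o(h)$ by Cauchy--Schwarz. Since $\E[D(s)-d(s)\mid\mathcal F_s]=1$, we obtain
\begin{equation}\label{fwd}
\av d\le x+\beta+o(1).
\end{equation}

The expected ON-Idle time in $[0,h]$ is $\ell\,\E[N(h)]$. By Wald's identity, the expected ON-Busy time is $x\E[N(h)]-\E[r(h)]$. These two facts give $m_\pi\ge y$ and the power bound.

\subsection{The Computation Server}

Let $t_i+X$ be any stopping time that is an arrival epoch after $t_i+P_i$, with $\E[X^2]<\infty$. We claim that
\begin{equation}\label{pois}
\E[(X-z)^2\mid\mathcal F_{t_i}]\ge\ell^2+(P_i+\ell-z)_+^2 .
\end{equation}
Put $V(a)=(\max\{a,z-\ell\}-z)^2\le(a-z)^2$. By the memoryless property,
\[
\E[V(a+I)]=\ell^2+(a+\ell-z)_+^2\ge V(a).
\]
Thus $V$, evaluated at the successive arrival epochs after $t_i+P_i$ (measured from $t_i$), is a submartingale. Its first term has conditional mean equal to the right side of (\ref{pois}). Up to time $X$ it is bounded by $X^2+z^2$, so optional stopping proves the claim.

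Over a gap of length $X$ between admissions, $F-z$ integrates to $((X-z)^2-z^2)/2$. The initial gap contributes at least $-z^2/2$. Summing (\ref{pois}) over $i\le N(h)$ and using Wald's identity, we get
\begin{equation}\label{gaps}
\av F\ge z+\frac{\E[N(h)]}{2h}\big(\Psi(z)-z^2\big)-o(1).
\end{equation}
The next admitted job has to be computed before any packet stamped after $s$ can be sent, so $\av d\ge\av F+x-o(1)$. Together with (\ref{fwd}), this proves (\ref{one}). It also shows that $m_\pi<\infty$, since otherwise $\beta\ge z$ for every $z$.

\subsection{Selecting Among Computed Packets}

The next lemma limits the gain from choosing among the jobs computed in a window of length $z$, even with hindsight. It is in the spirit of additive prophet inequalities \cite{hill}.

\begin{lemma}\label{sel}
Let $P_1,P_2,\dots$ be i.i.d.\ and non-negative with mean $x$. Put $\Sigma_j=P_1+\dots+P_j$ and $\Sigma_0=0$. For every $z\ge0$,
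\[
\E\Big[\inf_{j\ge1}\big(\max\{z,\Sigma_{j-1}\}+P_j\big)\Big]\ge x+\frac{2z}3 .
\]
\end{lemma}

\begin{IEEEproof}
Let $a_j=\min\{P_j,z\}$ and $\delta=(a_1+a_2+a_3-z)_+$. The term $j=1$ equals $z+P_1$. The term $j=2$ is at least $z+P_1-a_1+a_2$. Each later term is at least both $\max\{z,P_1\}$ and $P_1+a_2+a_3$, and hence at least $z+P_1-a_1+\delta$. The infimum is therefore at least $z+P_1-\Lambda$, where
\[
\Lambda=a_1-\min\{a_1,a_2,\delta\}.
\]

Now sum $\Lambda$ over the three cyclic shifts of $(a_1,a_2,a_3)$. If the sorted values are $a\ge a'\ge a''$, the sum is
\[
a+a'+a''-\min\{a',\delta\}-2\min\{a'',\delta\}.
\]
Since $a\le z$, we have $\delta\le a'+a''$, so the subtracted terms total at least $\delta$. The sum is thus at most $z$. The three shifts have the same law, so $\E[\Lambda]\le z/3$.
\end{IEEEproof}

\subsection{Both Servers Together}

We prove (\ref{two}). If $\theta\le\rho$, it follows from $\beta\ge\rho$, so assume $\theta>\rho$. Put $k=c\theta^2/2$ and $c'=2c/3$. The hypotheses give $k\le e^{-\eta-\theta}$ and $k\le c'$.

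We add to the delay a charge that costs at most $k$ per transmission, and then recover this cost from the time the transmitter is busy. Define
\[
Z(s)=d(s)+c\,(\theta-G(s))_+ ,
\]
and let $b(s)$ be the indicator that the transmitter is busy. Each transmitted packet contributes at most $\theta^2/2$ to $\int(\theta-G(s))_+\,ds$. The expected number of transmissions is at most $\E\int_0^hb(s)\,ds+2$. Hence
\begin{equation}\label{charge}
\av Z\le\av d+k\av b+o(1).
\end{equation}

\subsubsection{A bound at each time}
Fix $s$, and relabel as $P_1,P_2,\dots$ the computation times not yet revealed at time $s$. Let $f(a)=a+c(\theta-a)_+$ and
\[
Q(a)=\inf_{j\ge1}\big(f(a+\Sigma_{j-1})+P_j\big).
\]
Both functions are non-decreasing. If the packet defining $d(s)$ is the $j$th one admitted after $s$, then $G\ge F+\Sigma_{j-1}$ and $d\ge G+P_j$. Thus $Z\ge Q(F)$.

With $z=(\theta-a)_+$ we can write
\[
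f(a+\Sigma)=a+(1-c)\Sigma+c\max\{z,\Sigma\}.
\]
Lemma~\ref{sel} and $\Sigma_j\ge P_1$ then give
\begin{align}
\E[Q(a)]&\ge a+x+c'(\theta-a)_+\nonumber\\
&=x+c'\theta+(1-c')a+c'(a-\theta)_+ .\label{Q}
\end{align}

The time $F$ may depend on the current transmission, because the policy may wait for it to end. We therefore truncate $F$. Let $s+\gamma(s)$ be the first job arrival after $s+\max\{\theta,r(s)\}$, and put $\tilde F=\min\{F,\gamma\}$. Then $\tilde F\ge r$ and $Q(\tilde F)\le Q(\gamma)\le\gamma+P_1$.

If the transmitter is busy with residual time $R$, non-preemption gives $Z\ge d\ge R$. Consequently
\[
Z\ge Q(\tilde F)+b\,(R-\gamma-P_1)_+ .
\]
Given $\mathcal F_s$, the variables $R$, $\gamma$ and $P_1$ are independent, and $R$ is exponential with unit mean. The last term thus has conditional mean
\[
b\,e^{-\eta-\max\{\theta,r\}}\ge b\,k\,e^{-(r-\theta)_+}\ge kb-c'(r-\theta)_+ .
\]

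Given $\mathcal F_s$, the variable $\tilde F$ is independent of $(P_j)_{j\ge1}$, since none of these is revealed before the next admission. We may therefore use (\ref{Q}) at $a=\tilde F$. Because $\tilde F\ge r$, its last term absorbs $c'(r-\theta)_+$. This leaves
\[
\E[Z\mid\mathcal F_s]\ge x+c'\theta+(1-c')\E[\tilde F\mid\mathcal F_s]+kb .
\]
We integrate over $s<H$ and compare with (\ref{charge}) and (\ref{fwd}). The terms $k\av b$ cancel, so
\begin{equation}\label{almost}
\beta\ge c'\theta+(1-c')\av{\tilde F}-o(1).
\end{equation}

\subsubsection{The effect of truncation}
Consider the gap $[t_i,t_i+X)$ between two admissions, and let $X^*=\min\{X,\gamma(t_i)\}$. We claim that
\begin{equation}\label{trunc}
\int_{t_i}^{t_i+X}(\tilde F(s)-\rho)\,ds\ge\frac{(X^*-\rho)^2-\rho^2}2 .
\end{equation}
If $X^*=X$, then $\tilde F=F$ throughout the gap, because $s+\gamma(s)$ is non-decreasing. Equality then holds.

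Otherwise $X>X^*>\theta$. During the first $X^*-\theta$ time units, $\tilde F$ falls at unit rate from $X^*$ to $\theta$. During the last $\theta$ time units, it falls at unit rate from $\theta$ to $0$. These two pieces give the right side of (\ref{trunc}). Between them $\tilde F\ge\theta>\rho$, which proves the claim.

Inequality (\ref{pois}) applies to $X^*$, and the initial gap again contributes at least $-\rho^2/2$. Summing as in (\ref{gaps}) and using $\Psi(\rho)=\rho^2$ gives $\av{\tilde F}\ge\rho-o(1)$. With (\ref{almost}), this proves (\ref{two}).

\subsection{Average Peak AoI}

Let $K$ be the number of peaks in $[0,h]$. Let $U$ be the time in $[0,h]$ spent sending packets fresher than the receiver's. Then $\E[K]=\E[U]\le h$ and $K\le N(h)$.

The peaks sum to $u(h)=h-\Delta(h)$ plus the system times of the $K$ delivered packets. These system times total at least $U-\Delta(h)$. The expected sum of the peaks is therefore at least $h+\E[K]-o(h)$. Dividing by $\E[K]$ proves (iii) and completes the proof of Theorem~\ref{lower}.

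\section{Comparison With Fixed Timers}

We now prove Theorem~\ref{main}. Given $\pi$, choose $\tau=0.7$ and
\begin{gather*}
m_1=y+\max\{0.7,\,1.6-\eta\},\\
m=\max\{m_\pi,m_1\},\qquad T_o=m-y .
\end{gather*}
Then $T_o\ge\tau$ and $1.6\le m_1\le y+1.6$. Also $\phi\le e^{-1.6}e^{-(m-m_1)}$. Since $m\ge m_\pi$, the power is at most that of $\pi$.

\subsection{Average Peak AoI}

We have $p_B\le0.2352$ and $\epsilon\le0.117$. Also $x\le m_\pi$ and $m\le m_\pi+1.6$. By (\ref{peak}),
\begin{align*}
\E[\PA]&\le1+1.133\,(m+x+0.04)\\
&\le2.86+2.27\,m_\pi\le2.6\,(1+\max\{1,m_\pi\}).
\end{align*}
Theorem~\ref{lower}(iii) gives the stated factor.

\subsection{Average AoI}

Substituting the bound on $\phi$ into (\ref{exc}) gives
\begin{align*}
e_B&\le e^{-(m-m_1)}\big(0.28+0.147(m-1.6)\big)\\
&\le0.28+0.147(m_1-1.6).
\end{align*}
Since $\Delta_\pi=1+x+\beta$, by (\ref{avg}) it suffices to prove
\begin{equation}\label{goal}
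\frac m2+\frac v{2m}+0.28+0.147(m_1-1.6)\le\frac{1+x+4\beta}3 .
\end{equation}

We use two more consequences of (\ref{one}). The choice $z=m_\pi$ gives $\beta\ge m_\pi/2$. The choice $z=m_\pi-x\ge\ell$, together with $(p-a)_+^2\ge p^2-2ap$ for $a,p\ge0$, gives
\begin{equation}\label{mom}
v+2xy\le2(x+\beta)m_\pi-m_\pi^2 .
\end{equation}
Because $m_\pi\le m$, it follows that for every $\beta_0\le\beta$,
\begin{equation}\label{mom2}
\frac v{2m}\le\beta-\beta_0+\frac{(x+\beta_0)^2-2xy}{2m}.
\end{equation}
There are four cases.

\subsubsection{$m=m_\pi$}
By (\ref{mom}), $m/2+v/(2m)\le\beta+xT_o/m$. For every real $a$ we have $xT_o/(x+T_o)\le a^2T_o+(1-a)^2x$. Taking $a=1/\sqrt6$ bounds the left side of (\ref{goal}) by
\[
\beta+\frac{T_o}6+0.351x+0.28+0.147y\le\beta+\frac{1+x}3+\frac m6 .
\]
Since $m\le2\beta$, this proves (\ref{goal}).

In the remaining cases $m=m_1$, so the left side of (\ref{goal}) is $1.08+0.647(m-1.6)+v/(2m)$.

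\subsubsection{$\eta\ge0.9$}
Here $m=y+0.7$ and $y\ge0.9$. By (\ref{mom}), $(x+\beta)^2\ge\ell^2+2xy=x^2+y^2$. We apply (\ref{mom2}) with $x+\beta_0=\sqrt{x^2+y^2}$ and use $m\ge y$. It remains to check that
\[
0.165+1.147y+\frac{x^2}{2y}\le\frac43\sqrt{x^2+y^2}.
\]
This follows from $y\ge0.9$ and from $\sqrt{x^2+y^2}\ge y+(\sqrt2-1)x^2/y$, which holds for $0\le x\le y$.

In the last two cases $\eta<0.9$, so $m=1.6+w$ with $w=y-\eta\ge0$. We reduce both cases to the polynomials in Table~\ref{tab}.

\subsubsection{$\eta<0.9$ and $\rho\ge1.5$}
Since $\ln(1+\ell)\le\eta$, we have $\ell<1.5$ and
\[
w\le x+\ell-\ln(1+\ell)\le x+0.4\ell .
\]
As $\beta\ge\rho$, we can apply (\ref{mom2}) with $\beta_0=1.5$. It then suffices to show that
\[
J_0=\frac{7+x}3-1.08-0.647w-\frac{2.25+3x-x^2-2x\ell}{3.2+2w}
\]
is non-negative. The product $(3.2+2w)J_0$ is concave in $w$, so only $w=0$ and $w=x+0.4\ell$ need checking. These are rows A and B.

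\subsubsection{$\eta<0.9$ and $\rho<1.5$}
For $a,p\ge0$ we have $p^2\le\frac98(p-a)_+^2+\frac32ap$. This is clear for $p\le a$, and for $p\ge a$ the difference is $(p-3a)^2/8$. Taking $a=\rho-\ell$ and using $\Psi(\rho)=\rho^2$, we get
\begin{gather*}
\E[P^2]\le\bar s=\tfrac98(\rho^2-\ell^2)+\tfrac32(\rho-\ell)x,\\
v\le\bar v=\bar s+\ell^2-x^2 .
\end{gather*}

To bound $w$, we use two inequalities for non-negative arguments:
\[
e^{-p}\le1-\frac{2p}3+\frac{p^2}8,\qquad \ell-\ln(1+\ell)\le\frac\ell9+\frac{\ell^2}5 .
\]
Both are equalities at zero. In the first, the ratio of the right side to the left has its only interior local minimum at $p=2$, where it is $e^2/6>1$. In the second, the difference has its only interior local minimum at $\ell=(11+\sqrt{31})/18$, where it exceeds $0.003$. Since $\ln\E[e^{-P}]\le\E[e^{-P}]-1$, they yield
\[
w\le\bar w=\frac x3+\frac{\bar s}8+\frac\ell9+\frac{\ell^2}5 .
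\]

Next we apply (\ref{two}) with
\[
(c,\theta)=\big(1,\ 0.891-\tfrac3{11}\eta\big)\quad\text{and}\quad\big(\tfrac12,\ \tfrac98-\tfrac13\eta\big).
\]
Bounding $\ln\theta$ by its tangent at $3/4$ and at $1$, respectively, shows that $2\ln\theta+\theta+\eta$ is at most $0.692<\ln2$ and $1.375<\ln4$. Both pairs are therefore admissible, and
\begin{equation}\label{lin}
\beta\ge\frac\rho3+0.594-\frac{2\eta}{11},\qquad
\beta\ge\frac{2\rho}3+\frac38-\frac\eta9 .
\end{equation}
Substitute $\eta=x+\ell-w$. The right side of (\ref{goal}) minus its left side is then at least each of
\begin{align*}
J_1&=0.045+\frac{4\rho}9+\frac{3x-8\ell}{33}-0.405w-\frac{\bar v}{3.2+2w},\\
J_2&=-0.247+\frac{8\rho}9+\frac{5x-4\ell}{27}-0.5w-\frac{\bar v}{3.2+2w}.
\end{align*}

We show that $J_1\ge0$ for $\rho\le0.56$ and $J_2\ge0$ for $0.56\le\rho\le1.5$. For this we treat the variables as free, subject only to $x\ge0$, $0\le\ell\le\rho$, $\bar v\ge0$ and $0\le w\le\bar w$.

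Fix the ratios $x/\rho$ and $\ell/\rho$. Then $\bar v$ is a non-negative multiple of $\rho^2$. Since $\rho^2/(3.2+2w)$ is jointly convex, $J_1$ and $J_2$ are jointly concave in $(\rho,w)$. Moreover, $\bar w$ is convex in $\rho$. Over an interval of $\rho$, the region $0\le w\le\bar w$ thus lies in the convex hull of its two end segments. Only three values of $\rho$ remain.

At $\rho=0$, all variables vanish and $J_1=0.045$. At $\rho=0.56$, we replace $w$ by $\bar w$ in the linear term and by $0$ in the denominator. This gives rows C and D. At $\rho=1.5$, we have
\[
\bar w\le w^*=0.32+0.62x+0.21\ell ,
\]
so by concavity we need only check $w=0$ and $w=w^*$. These are rows E and F.

\begin{table*}[t]
\centering
\caption{Each listed quantity is at least $q=a_0-a_1x-a_2\ell+a_3x\ell+a_4x^2$ for $x\ge0$ and $0\le\ell\le\ell_{\max}$.}
\label{tab}
\begin{tabular}{clccccccl}
\hline
Row & Quantity & $a_0$ & $a_1$ & $a_2$ & $a_3$ & $a_4$ & $\ell_{\max}$ & $q-a_4x^2$ at $\ell=\ell_{\max}$\\
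\hline
A & $J_0$ at $w=0$ & 0.550 & 0.605 & 0 & 0.625 & 0.312 & 1.5 & $0.55+0.3325x$\\
B & $(3.2+2w)J_0$ at $w=x+0.4\ell$ & 1.759 & 1.499 & 0.138 & 1.230 & 0.372 & 1.5 & $1.552+0.346x$\\
C & $J_1$ at $\rho=0.56$ & 0.165 & 0.350 & 0.288 & 0.544 & 0.312 & 0.56 & $0.00372-0.04536x$\\
D & $J_2$ at $\rho=0.56$ & 0.118 & 0.297 & 0.204 & 0.562 & 0.312 & 0.56 & $0.00376+0.01772x$\\
E & $J_2$ at $\rho=1.5$, $w=0$ & 0.295 & 0.518 & 0.149 & 0.468 & 0.312 & 1.5 & $0.0715+0.184x$\\
F & $(3.2+2w)J_2$ at $\rho=1.5$, $w=w^*$ & 1.024 & 1.582 & 0.587 & 1.132 & 0.845 & 1.5 & $0.1435+0.116x$\\
\hline
\end{tabular}
\end{table*}

Each row of Table~\ref{tab} is obtained by expanding in $x$ and $\ell$ and lowering the coefficient of every monomial slightly. The $\ell^2$ term is non-negative and is dropped, except in row B, where we use $\ell^2\le1.5\ell$. The resulting polynomial $q$ is affine in $\ell$. At both $\ell=0$ and $\ell=\ell_{\max}$, it is a quadratic in $x$ with positive leading coefficient and negative discriminant. Hence $q>0$ throughout. This proves (\ref{goal}) and Theorem~\ref{main}.

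\section{Numerical Examples}\label{sec:ex}

We take $C_{avg}=p_c$, so that every policy meets the power budget. All values below come from explicit formulas.

We first compare the joint bound with the single-server bounds. Let $\mu=1$ and $\lambda\to\infty$, and let $P=1.5$ with probability $1/4$ and $P=0$ otherwise. Then $x=0.375$, $\rho=0.5$ and $\eta<0.216$. The computation bound $1+x+\rho$ equals $1.875$. The optimum for the transmitter alone \cite{yates,sun} is $1+\theta\approx1.901$, where $\theta^2=2e^{-\theta}$. The first inequality in (\ref{lin}) gives $\Delta_\pi\ge2.096$.

Next we show that $4/3$ cannot be replaced by $1.18$, whatever deadline is used. Let $P=3.5$ with probability $0.16$ and $P=0$ otherwise. By (\ref{avg}), every fixed-timer policy has
\[
\E[\Delta]\ge x+\sqrt{\mathrm{Var}(P)}>1.843
\]
for all $\lambda$ and $\mu$. Compare this with the threshold rule of \cite{yates,sun}: stay OFF until the last packet has been delivered and is at least one time unit old. Its admission spacing is $X=\max\{P+S,1\}+I$. As $\lambda,\mu\to\infty$, its average AoI is
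\[
x+\frac1\mu+\frac{\E[X^2]}{2\E[X]}\longrightarrow1.56 .
\]
For large $\lambda$ and $\mu$ the ratio exceeds $1.181$, a reduction of more than $15\%$.

Finally, the peak factor cannot be below $2$. Let $P=n$ with probability $1/n$ and $P=0$ otherwise, so that $x=1$. By (\ref{peak}), every fixed-timer policy has $\E[\PA]\ge m+x\ge2$. In the spirit of the age-based discarding in \cite{ozel}, consider the policy that sends only packets with $P=0$ and is OFF exactly while the transmitter is busy. Its average peak AoI is
\[
\frac2\mu+\frac{1+1/\lambda}{1-1/n},
\]
which tends to $1$ as $n,\lambda,\mu\to\infty$.

The worst-case price of fixed timers therefore lies in $[1.18,\,4/3]$ for average AoI and in $[2,\,2.6]$ for average peak AoI. We have not determined either value exactly.

\end{document}
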